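# Between Neurons and Weights: Generalization Analysis for Contrastive Encoders with a Linear Output Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the generalization gap in contrastive learning can be bounded by counting the neurons of the encoder rather than its weights. We study encoders $x\mapsto A^{(2)}\sigma(A^{(1)}x)$ with bounded spectral norms, hidden width $W$ and output dimension $d\le W$. When such a network is read through one linear output, its sample complexity is known to be of order $W$. For contrastive losses, neither count gives the right order. We show that $\tilde{\mathcal O}(W\sqrt d)$ tuples suffice, with polylogarithmic dependence on the number of negatives. For $d=W$, this improves the best previous bound from $W^2$ to $W^{3/2}$. The improvement comes from a norm-based bound in which the usual $(2,1)$-norms are replaced by the $(2,4/3)$-norm for the hidden layer and the Frobenius norm for the output layer. We also show that $Wd^{c}$ tuples can be necessary, for an absolute constant $c>0$, even with the ReLU activation. The reason is that the two sides of an inner product can simulate the two servers of a private information retrieval scheme.

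## 1 Introduction

In Contrastive Representation Learning (CRL), an encoder $f:\mathcal X\to\mathbb R^d$ is trained on $n$ tuples, each made of an anchor $x_j$, a positive sample $x_j^+$ and $k$ negative samples $x_{ji}^-$. Training minimizes

$$\widehat{\mathrm L}_{\rm un}(f)=\frac1n\sum_{j=1}^n\ell\Big(\big\{f(x_j)^\top\big(f(x_j^+)-f(x_{ji}^-)\big)\big\}_{i=1}^k\Big),$$

where $\ell$ is typically the hinge or the logistic loss.

Arora et al. (2019) bounded the generalization gap of this objective at the price of a factor $\sqrt k$, which Lei et al. (2023) made polylogarithmic. For neural networks, both results contain a product of Frobenius norms. Hieu et al. (2024) used covering numbers to replace it by a product of spectral norms, multiplied by a sum of $(2,1)$-norms.

Hieu et al. also state a bound (their Theorem 4) of order $\sqrt{\mathcal W/n}$ up to logarithms, where $\mathcal W=\sum_l d_l$ is the number of *neurons*. Its proof covers a $d_l\times d_{l-1}$ matrix as though it had $d_l$ entries. What the argument establishes is therefore a bound in the number of *weights*, and the version with neurons is false (Remark 3). However, the counterexample uses large weights, so a real question remains:

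> *If the bound may depend polynomially on the spectral norms, is it enough to count neurons?*

There is good reason to expect so for one hidden layer followed by a linear layer, the architecture commonly used as a projection head. With a scalar output, such networks have sample complexity linear in the width (Vardi et al., 2022), and a contrastive loss adds only an inner product. We show that the inner product does increase the exponent of the width, and that it increases it by less than existing analyses allow.

Those analyses control the whole representation vector and then treat the inner product as a generic Lipschitz function. We estimate the inner product directly. Suppose that two unit vectors in $\mathbb R^d$ have independent unbiased estimates with covariance $\tau^2I$. The inner product of the estimates has variance $\mathcal O(\tau^2+\tau^4d)$. Hence $\tau=d^{-1/4}$ suffices, whereas approximating the vectors requires $\tau=d^{-1/2}$. The difficulty is that errors this long make the output layer expensive to describe. We resolve it with sparse estimates built from pieces that never exceed the true quantities in any coordinate.

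For the lower bound, we store in each hidden neuron a small part of an error-correcting encoding of the labels. The inner product pairs up neurons so that each pair decodes the requested label.

## 2 Related Work

The analysis of Hieu et al. (2024) has been extended to tuples built from a reusable pool of labeled points (Hieu and Ledent, 2025, 2026). The role of the number of negatives was studied further by Li et al. (2026) and Whiteley (2026). Those works concern the sampling scheme, whereas we study the architecture. Alon et al. (2024) and Arvanitakis et al. (2026) determined the sample complexity of learning unconstrained embeddings of a finite set from triplets.

For ordinary losses, the $(2,1)$-norm bound is due to Bartlett et al. (2017). Golowich et al. (2018) showed that spectral constraints leave a factor $\sqrt W$ in the Rademacher complexity. For scalar networks with one hidden layer, Vardi et al. (2022) proved that this order is tight and that the Frobenius norm of the hidden layer controls the complexity. Daniely and Granot (2024) extended this to the distance from a reference matrix. We know of no earlier bound for our class, with $d=W$, that is below $W^2$ or above $W$ by a power of $W$.

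Our proofs borrow the following ideas.

- Unbiased compression of networks, and its multiscale form for Lipschitz neurons, come from Daniely and Granot (2019, 2024).
- Estimating a bilinear form from a square-root number of coordinates is due to Aaronson and Ambainis (2015). Katz and Trevisan (2000) used similar subsampling to bound the capacity of locally decodable codes.
- The shrinkage property of soft thresholding is from Donoho (1995). The treatment of $k$ through fat-shattering follows Lei et al. (2023).
- The decoding identity in Lemma 3 is not new. It is a form of the two-server schemes of Chor et al. (1998) and Beimel et al. (2000); see also Babai et al. (2003) and Henzinger and Ragavan (2025). Our contribution there is its realization in a network with small spectral norms.

## 3 Problem Formulation

We use the model of Hieu et al. (2024). Latent classes have a prior $\rho$, and class $c$ has input distribution $\mathcal D_c$. Let $\bar{\mathcal D}_c$ be the input distribution conditioned on the class being different from $c$.

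**Definition 1 (Unsupervised risk).** Draw $c\sim\rho$, then $(x,x^+)\sim\mathcal D_c^2$ and $(x_i^-)_{i\le k}\sim\bar{\mathcal D}_c^k$. The risk $\mathrm L_{\rm un}(f)$ is the expected loss of $f$ on this tuple. For $n$ independent tuples, set

$$\operatorname{Gap}(\mathcal F)=\sup_{f\in\mathcal F}\big[\mathrm L_{\rm un}(f)-\widehat{\mathrm L}_{\rm un}(f)\big].$$

Throughout, $\ell:\mathbb R^k\to[0,M]$ satisfies $|\ell(v)-\ell(\bar v)|\le\eta\|v-\bar v\|_\infty$.

| Reference | Activation | Order of the gap | Result |
|---|---|---|---|
| Lei et al. (2023) | ReLU | $\tilde{\mathcal O}\big(\eta S^2\sqrt{Wd^2/n}\big)$ | – |
| Hieu et al. (2024), Thm. 1 | Lipschitz | $\tilde{\mathcal O}\big(\eta S^2\sqrt{W^2/n}\big)$ | – |
| Counting weights | Lipschitz | $\tilde{\mathcal O}\big(M\sqrt{W(d_0+d)/n}\big)$ | – |
| This work | Lipschitz | $\tilde{\mathcal O}\big(\eta S^2\sqrt{Wd^{1/2}/n}\big)$ | Cor. 1 |
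| This work | ReLU | $\Omega\big(S^2\sqrt{Wd^{1/750}/n}\big)$ | Thms. 3, 4 |
| This work | sine | $\Omega\big(S^2\sqrt{Wd^{1/55}/n}\big)$ | Thms. 3, 4 |
| This work | bounded, Lipschitz | $\tilde{\mathcal O}\big(\eta R^2\sqrt{(d_0d^{1/2}+d)/n}\big)$ | Thm. 2 |
| This work | sine | $\Omega\big(R^2\sqrt{d_0d^{1/7}/n}\big)$ | Thms. 3, 4 |

*Table 1: Bounds under spectral constraints alone, in the notation of Section 4.2. The lower bounds hold for $\eta=M=k=1$, suitable norm bounds and all large $n$.*

## 4 Main Results

### 4.1 Contributions

1. **Norm-based bound (Theorem 1).** We replace the $(2,1)$-norms of the last two layers by smaller norms, at any depth. For two layers, the sample complexity is $\tilde{\mathcal O}(W\sqrt d)$.
2. **Parameter counting bound (Theorem 2).** For bounded activations, it suffices to count the parameters of $\sqrt d$ hidden neurons, plus one parameter per output.
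3. **Lower bounds (Theorems 3 and 4).** A positive power of $d$ is necessary in both bounds. No polynomial in the spectral norms makes neuron counting valid.

### 4.2 Notations

Let $\mathcal X$ be the Euclidean ball of radius $B_x$ in $\mathbb R^{d_0}$. The activation $\sigma:\mathbb R\to\mathbb R$ acts entrywise, is $\rho_1$-Lipschitz and satisfies $\sigma(0)=0$. We write $\|\cdot\|_\sigma$, $\|\cdot\|_{\rm Fr}$ and $\|\cdot\|_{S_r}$ for the spectral, Frobenius and Schatten-$r$ norms. The norm $\|A^\top\|_{2,p}$ is the $\ell^p$ norm of the vector of Euclidean row norms of $A$. For $d\le W$, define

$$\mathcal F_{\rm sp}=\big\{x\mapsto A^{(2)}\sigma(A^{(1)}x):\ A^{(1)}\in\mathbb R^{W\times d_0},\ A^{(2)}\in\mathbb R^{d\times W},\ \|A^{(l)}\|_\sigma\le s_l\big\}.$$

Its outputs have norm at most $S=\rho_1B_xs_1s_2$. If $|\sigma|\le1$, they also have norm at most $R=s_2\sqrt W$.

Fix reference matrices $M^{(1)},M^{(2)}$, radii $a_1,a_2>0$ and $t\ge s_2$. Let $\mathcal F_{p,r}\subseteq\mathcal F_{\rm sp}$ be the subclass, assumed nonempty, given by

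$$\|(A^{(1)}-M^{(1)})^\top\|_{2,p}\le a_1,\qquad\|A^{(2)}-M^{(2)}\|_{\rm Fr}\le a_2,\qquad\|A^{(2)}\|_{S_r}\le t.$$

The notation $\tilde{\mathcal O}$ hides polylogarithmic factors in $n$, $k$, the widths and the norm bounds.

### 4.3 Norm-Based Bound

**Theorem 1.** *Let $p\in[4/3,2]$ and $r\in[4,\infty]$ satisfy $\frac1p+\frac1r=\frac34$. With probability at least $1-\delta$,*

$$\operatorname{Gap}(\mathcal F_{p,r})\le\tilde{\mathcal O}\bigg(\frac{\eta S^2}{\sqrt n}\Big[1+\frac{a_1}{s_1}\cdot\frac t{s_2}+\frac{a_2}{s_2}\Big]\bigg)+3M\sqrt{\frac{\log(2/\delta)}{2n}}.$$

**Remark 1.** The existing contrastive bounds pair the two layers with $\frac1p+\frac1r=1$. Hieu et al. have $(p,r)=(1,\infty)$, and a product of Frobenius norms has $(p,r)=(2,2)$. Scalar networks allow $(2,\infty)$, for which the sum is $\frac12$. Theorem 1 lies halfway between.

Now take $(p,r)=(2,4)$ and zero reference matrices. The values $a_1=s_1\sqrt W$, $a_2=s_2\sqrt d$ and $t=s_2d^{1/4}$ impose no constraint beyond the spectral ones, which gives the following.

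**Corollary 1.** *With probability at least $1-\delta$,*

$$\operatorname{Gap}(\mathcal F_{\rm sp})\le\tilde{\mathcal O}\bigg(\eta S^2\sqrt{\frac{W\sqrt d}{n}}\bigg)+3M\sqrt{\frac{\log(2/\delta)}{2n}}.$$

Theorem 1 also applies on top of a trainable backbone. Let $\mathcal B$ be a network class of Hieu et al. (2024), with spectral bounds $s_l'$, $(2,1)$-radii $a_l'$ and $\rho_l'$-Lipschitz activations that fix $0$. Put

$$B'=B_x\prod_l\rho_l's_l',\qquad\mathcal C=\Big[\sum_l(a_l'/s_l')^{2/3}\Big]^{3/2}.$$

**Corollary 2.** *Theorem 1 holds for $\mathcal F_{p,r}\circ\mathcal B$, with $S=\rho_1B's_1s_2$ and with $\mathcal C$ added inside the bracket.*

**Remark 2.** With $(p,r)=(4/3,\infty)$ and $t=s_2$, Corollary 2 is never worse than Theorem 1 of Hieu et al. for these architectures, apart from logarithms and the term $1$ in the bracket. When the rows of each update have comparable norms, the terms of the last two layers shrink by factors $W^{1/4}$ and $d^{1/2}$.

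### 4.4 Parameter Counting Bound

In the next result, the norm of the hidden layer enters only through a logarithm.

**Theorem 2.** *If $|\sigma|\le1$, then with probability at least $1-\delta$,*

$$\operatorname{Gap}(\mathcal F_{\rm sp})\le\tilde{\mathcal O}\bigg(\eta R^2\sqrt{\frac{d_0\sqrt d+d}{n}}\bigg)+3M\sqrt{\frac{\log(2/\delta)}{2n}}.$$

### 4.5 Lower Bounds

**Definition 2.** A class $\mathcal F$ *shatters $D$ pairs* if there are pairs $(x_j,x_j')_{j\le D}$ such that, for every $y\in\{\pm1\}^D$, some $f\in\mathcal F$ satisfies $y_jf(x_j)^\top f(x_j')\ge1$ for all $j$.

**Theorem 3.** *Let $d$ be sufficiently large, $W\ge d$ and $d_0=2W$. In each case below, there are $B_x,s_1,s_2$, at most polynomial in $W$ and with $S\ge1$, such that $\mathcal F_{\rm sp}$ shatters $D\le W^2$ pairs, where:*

1. *for the ReLU, $D\ge S^4\,W d^{1/750}$;*
2. *for $\sigma=\sin$, $D\ge S^4\,Wd^{1/55}$;*
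3. *for $\sigma=\sin$, $R\le4$ and $D\ge d_0\,d^{1/7}$;*
4. *for the ReLU and any fixed $C>0$, $D\ge S^C\,Wd^{c}$ with $c=c(C)>0$;*
5. *for the ReLU and any fixed integer $h\ge1$, $S\le65\cdot4^h$ and $D=\Omega_h(W\log^{h+1}d)$.*

**Theorem 4.** *Let $k=1$ and $\ell(v)=\min\{1,\max\{0,1-v\}\}$. Suppose that $\mathcal F$ shatters $D$ pairs and that $f(0)=0$ for all $f\in\mathcal F$.*

*(a) There is a latent class model in which, whenever $\min\{n,D\}\ge2^{14}$,*

$$\mathbb E\operatorname{Gap}(\mathcal F)\ge\tfrac1{256}\min\big\{1,\sqrt{D/n}\big\}.$$

*(b) Allow arbitrary distributions on triplets, and let $n\le D/2$. For every learning algorithm, proper or not, there is a distribution on which some $f\in\mathcal F$ has risk $0$ and the algorithm has expected risk at least $1/4$.*

Take $d=W$ and $n=D$ in part 4 of Theorem 3. By Theorem 4(a), no bound of the form $\tilde{\mathcal O}\big(\operatorname{poly}(S)\sqrt{\mathcal W/n}\big)$ can hold. This answers the question in the introduction.

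More precisely, let $\beta$ be the infimum of the exponents for which $\operatorname{Gap}(\mathcal F_{\rm sp})$ is always at most $\tilde{\mathcal O}(\eta S^2\sqrt{W^\beta/n})$ plus the confidence term, when $d=W$. Counting neurons would give $\beta=1$, and counting the weights of square layers gives $\beta\le2$. For the ReLU, we have proved

$$1+\tfrac1{750}\le\beta\le\tfrac32.$$

In particular, Theorem 1 is false for $(p,r)=(2,\infty)$, although the corresponding bound holds for scalar networks.

**Remark 3.** Theorem 4(a) also refutes the neuron-counting statement of Hieu et al., read uniformly over the class as its application to the empirical minimizer requires. Three neurons compute $w^\top x=\operatorname{ReLU}(w^\top x)-\operatorname{ReLU}(-w^\top x)$. With $w=(1,y)$, they shatter the pairs $(e_j,e_0)_{1\le j\le D}$, and $S=2\sqrt{D+1}$. At $n=D$ the expected gap is at least $1/256$, whereas the stated bound is $\mathcal O(\log n/\sqrt n)$.

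## 5 Conclusion and Further Works

For encoders with one hidden layer and a linear output, the sample complexity of CRL lies polynomially above the number of neurons and polynomially below the number of weights. We have not determined the exact exponent, and our upper and lower exponents are far apart. Within the latent class model, our lower bound concerns the uniform gap. Whether it holds there for every algorithm, as it does for general triplet distributions, remains open. It would also be useful to combine Theorem 1 with loss augmentation, so that $S$ is replaced by observed activation norms.

## Appendix A Rademacher Complexity

For $\mathcal V\subseteq\mathbb R^m$, let $\hat{\mathfrak R}(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}\frac1m\langle\varepsilon,v\rangle$, where $\varepsilon$ is uniform on $\{\pm1\}^m$. We identify a function class with its set of values on the sample. We use two standard facts, both stated in Appendix B of Hieu et al. (2024).

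**(F1)** If $\mathcal G$ is the loss class of $\mathcal F$, then with probability at least $1-\delta$,
$$\operatorname{Gap}(\mathcal F)\le2\hat{\mathfrak R}(\mathcal G)+3M\sqrt{\log(2/\delta)/(2n)}.$$

**(F2)** If the functions in $\mathcal G$ are bounded by $B$, then for $0<\alpha\le B$,
$$\hat{\mathfrak R}(\mathcal G)\le4\alpha+\frac{12}{\sqrt n}\int_\alpha^B\sqrt{\log\mathcal N(\mathcal G,\epsilon,L_2)}\,d\epsilon.$$

The following change-of-measure argument is also standard.

**Lemma 1.** *Let $P$ be a probability measure on a space of messages, and let $\hat v$ be a fixed map from messages to $\mathbb R^m$. Suppose that every $v\in\mathcal V$ has a message law $Q_v$ with*

$$\mathbb E_{Q_v}\hat v=v,\qquad\max_j\mathbb E_{Q_v}\hat v_j^2\le V,\qquad\mathrm{KL}(Q_v\|P)\le K.$$

*Then $\hat{\mathfrak R}(\mathcal V)\le\lambda V/2+K/(\lambda m)$ for every $\lambda>0$.*

*Proof.* Put $g=\lambda\langle\varepsilon,\hat v\rangle-\lambda^2\|\hat v\|_2^2/2$. For every $v$, the Donsker–Varadhan inequality gives

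$$\lambda\langle\varepsilon,v\rangle-\lambda^2mV/2\le\mathbb E_{Q_v}g\le K+\log\mathbb E_Pe^g.$$

The right side does not depend on $v$. By Jensen's inequality and $\cosh u\le e^{u^2/2}$, we have $\mathbb E_\varepsilon\log\mathbb E_Pe^g\le\log\mathbb E_P\mathbb E_\varepsilon e^g\le0$. ∎

## Appendix B Covering Number Bounds

We quote three results. Here $C$ denotes an absolute constant.

**(F3)** (Zhang, 2002.) On $m$ points of norm at most $b$,
$$\log\mathcal N\big(\{x\mapsto w^\top x:\|w\|_2\le a\},\epsilon,L_\infty\big)\le\frac{36a^2b^2}{\epsilon^2}\log\Big(\Big(\frac{8ab}\epsilon+7\Big)m\Big).$$

**(F4)** (Anthony and Bartlett, 1999, Theorem 12.8.) If $\mathcal K$ maps a set of $m$ points to $[-\Gamma,\Gamma]$ and $0<\epsilon\le\Gamma$, then
$$\log\mathcal N(\mathcal K,\epsilon,L_\infty)\le C\big(1+\operatorname{fat}_{\mathcal K}(\epsilon/4)\big)\log^2(2m\Gamma/\epsilon).$$

**(F5)** (Hieu et al., 2024, Appendix D.) On $m$ inputs, the backbone class $\mathcal B$ of maximum width $W'$ has an internal $\epsilon$-cover, for the largest Euclidean distance over the inputs, of log-cardinality at most
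$$\frac{64(B'\mathcal C)^2}{\epsilon^2}\log\Big(\Big(\frac{11B'\mathcal C}\epsilon+7\Big)mW'\Big).$$

For an encoder class $\mathcal F$, let $\mathcal K=\{(x,x')\mapsto f(x)^\top f(x'):f\in\mathcal F\}$ be its *similarity class*. Let $\mathcal P$ be the auxiliary dataset of the $n(k+1)$ pairs $(x_j,x_j^+)$ and $(x_j,x_{ji}^-)$.

**Lemma 2.** *Suppose that the functions in $\mathcal K$ are bounded by $\Gamma$, and that $\hat{\mathfrak R}(\mathcal K)\le\Gamma/\sqrt m$ on any $m\le n(k+1)$ pairs. Then, for $0<\epsilon\le\Gamma$,*

$$\log\mathcal N(\mathcal K,\epsilon,L_\infty(\mathcal P))\le\frac{C\Gamma^2}{\epsilon^2}\log^2\frac{4nk\Gamma}\epsilon,\tag{B.1}$$

*and $\hat{\mathfrak R}(\mathcal G)\le C\eta\Gamma\log^2(4nk)/\sqrt n$.*

*Proof.* If $m$ pairs of $\mathcal P$ are fat-shattered at scale $\epsilon$, the Rademacher complexity on them is at least $\epsilon$. Thus $m\le\Gamma^2/\epsilon^2$, and (F4) gives (B.1).

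An $\epsilon$-cover of $\mathcal K$ on $\mathcal P$ induces a $2\eta\epsilon$-cover of $\mathcal G$. Subtracting $\ell(0)$ leaves $\hat{\mathfrak R}(\mathcal G)$ unchanged and makes the losses bounded by $2\eta\Gamma$. Apply (F2) with $\alpha=2\eta\Gamma/n$. ∎

## Appendix C Norm-Based Bound

### C.1 Rademacher Complexity of the Similarity Class

Fix $m$ pairs, and let $X$ be the set of the at most $2m$ points in them. Put $J=\lceil\frac12\log_2(mW)\rceil$ and $\epsilon_l=2^{-l}$.

For each neuron $s\in[W]$, let $(\mathcal U_s(\alpha))_{\alpha\ge0}$ be an increasing family of classes of functions $X\to[-\alpha,\alpha]$. Assume that, for some $\Lambda\ge\log(6W(J+1))$,

$$\log\mathcal N\big(\mathcal U_s(\alpha),\epsilon,L_\infty(X)\big)\le\Lambda\alpha^2/\epsilon^2\qquad\text{whenever }\epsilon_J\le\epsilon<\alpha.\tag{C.1}$$

**Proposition 1.** *Let $p,r$ be as in Theorem 1, and let $a,a'>0$ and $t\ge1$. Let $\Theta$ be a set of pairs $(\phi,B)$, with $\phi:X\to\mathbb R^W$ and $B\in\mathbb R^{d\times W}$, and fix $(\phi^0,B^0)\in\Theta$. Suppose that every $(\phi,B)\in\Theta$ satisfies:*

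- *$\|\phi(x)\|_2\le1$ on $X$, $\|B\|_\sigma\le1$, $\|B\|_{S_r}\le t$ and $\|B-B^0\|_{\rm Fr}\le a'$;*
- *there is $\alpha\in\mathbb R_+^W$ with $\|\alpha\|_p\le a$ and $\phi_s-\phi^0_s\in\mathcal U_s(\alpha_s)$ for all $s$.*

*Then the functions $\phi(x)^\top B^\top B\phi(x')$ have Rademacher complexity at most*

$$\frac{(J+2)^2\big(40\sqrt{1+26\Lambda a^2t^2}+8a'\big)+8}{\sqrt m}.$$

*Proof.* Fix $(\phi,B)$ and its vector $\alpha$. Write $G=B^\top B$, $G^0=(B^0)^\top B^0$ and $u=\phi-\phi^0$. Then $\|u(x)\|_2\le2$ and $\|G-G^0\|_{\rm Fr}\le2a'$.

**1. Decompose the hidden layer into levels.** Let $0\le l\le J$. Call neuron $s$ *active at level $l$* if $\alpha_s>\epsilon_l$. For an active neuron, round $\alpha_s$ up to an integer power of two $\bar\alpha_s<2\alpha_s$. Choose $\bar u_{s,l}$ within $\epsilon_l$ of $u_s$ from a minimal $\epsilon_l$-cover of $\mathcal U_s(\bar\alpha_s)$, all covers being fixed in advance. For an inactive neuron put $\bar u_{s,l}=0$, which is also within $\epsilon_l$ of $u_s$. Define

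$$v_{s,l}=\operatorname{sgn}(\bar u_{s,l})\,(|\bar u_{s,l}|-\epsilon_l)_+,\qquad v_{s,-1}=0,\qquad\Delta_{s,l}=v_{s,l}-v_{s,l-1}.$$

At every point of $X$, the value $v_{s,l}$ lies between $0$ and $u_s$, and within $2\epsilon_l$ of $u_s$. Hence $|\Delta_{s,l}|\le\min\{|u_s|,4\epsilon_l\}$, and the vector $\Delta_l=(\Delta_{s,l})_s$ satisfies

$$\|\Delta_l(x)\|_2\le2,\qquad\|\Delta_l(x)\|_\infty\le4\epsilon_l.\tag{C.2}$$

It vanishes on inactive neurons.

Add one more level, $\Delta_*=\phi^0$, and let $\tilde\phi$ be the sum of all $J+2$ levels. Then $\|\phi-\tilde\phi\|_2\le2\epsilon_J\sqrt W\le2/\sqrt m$ and $\|\tilde\phi\|_2\le3$. Replacing $\phi$ by $\tilde\phi$ therefore changes each similarity by at most $8/\sqrt m$. It remains to bound the complexity of $\Delta_l(x)^\top G\Delta_{l'}(x')$ for each pair of levels.

**2. Choose the noise levels.** Put $\tau_s=t^{-1}(\alpha_s/a)^{1-p/2}\le1$, with $0^0=1$, and let $T=\operatorname{diag}(\tau)$. Define $w$ by $\frac1w=\frac1p-\frac12=\frac14-\frac1r$. Then $\|\tau\|_w\le1/t$. Direct computation and Hölder's inequality for Schatten norms give

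$$\sum_{s:\alpha_s>0}\frac{\alpha_s^2}{\tau_s^2}\le a^2t^2,\qquad\|TGT\|_{\rm Fr}=\|BT\|_{S_4}^2\le\|B\|_{S_r}^2\|\tau\|_w^2\le1.\tag{C.3}$$

**3. Subsample one level.** Fix $0\le l\le J$. For active $s$, let $\pi_s$ be the smallest integer power of two that is at least $\min\{1,\epsilon_l^2/\tau_s^2\}$. It is one of the $2J+1$ powers of two in $[4^{-J},1]$, and $\pi_s\le2\epsilon_l^2/\tau_s^2$.

Keep each active neuron independently with probability $\pi_s$. The message records $(\Delta_{s,l},\pi_s)$ for each kept neuron, and a blank for every other neuron. Decode it as $\hat\Delta_s=\Delta_{s,l}/\pi_s$ if $s$ is kept, and $\hat\Delta_s=0$ otherwise. This estimate is unbiased. By (C.2), $(\pi_s^{-1}-1)\Delta_{s,l}^2\le16\tau_s^2$, so

$$\mathbb E\,\hat\Delta(x)\hat\Delta(x)^\top\preceq\Delta_l(x)\Delta_l(x)^\top+16T^2.\tag{C.4}$$

We now define a prior that does not depend on $(\phi,B)$. For an active neuron, $\bar\alpha_s=2^i\epsilon_l$ for some integer $i\ge1$. By (C.1) at levels $l$ and $l-1$, the function $\Delta_{s,l}$ lies in a fixed set $\mathcal E_{s,l,i}$ with $\log|\mathcal E_{s,l,i}|\le2\Lambda4^i$.

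Under the prior, neurons are independent, and each is blank with probability $1-1/(2W)$. Otherwise, the prior draws $i$ with probability $2^{-i}$, then a uniform element of $\mathcal E_{s,l,i}$, and then a uniform value of $\pi_s$.

The negative log-probability of a blank is at most $1/W$. That of the record of an active neuron is at most

$$\log\big(2W(2J+1)\big)+i\log2+2\Lambda4^i\le13\Lambda\alpha_s^2/\epsilon_l^2.$$

For discrete laws, the KL divergence is at most the expected negative log-probability under the prior. By (C.3), it is therefore at most

$$1+\sum_{s\text{ active}}\frac{2\epsilon_l^2}{\tau_s^2}\cdot\frac{13\Lambda\alpha_s^2}{\epsilon_l^2}\le K:=1+26\Lambda a^2t^2.$$

At level $*$, keep every neuron with $\pi_s=1$. This message is the same for all members of $\Theta$, so it costs no divergence, and (C.4) still holds.

**4. Describe the output layer on the kept neurons only.** Fix two levels, possibly equal, and denote their functions by $\Delta,\Delta'$. Draw their messages independently, with probabilities $\pi,\pi'$. For each pair $(s,s')$ with $s$ kept in the first message and $s'$ kept in the second, append an independent Gaussian

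$$Z_{ss'}\sim N\big(G_{ss'},\ \nu^2\pi_s\pi'_{s'}\big),$$

where $\nu>0$ is fixed below. The prior uses the same variance and the mean $G^0_{ss'}$. The pair is present with probability $\pi_s\pi'_{s'}$. By the chain rule, the total divergence is at most

$$2K+\frac{\|G-G^0\|_{\rm Fr}^2}{2\nu^2}\le2K+\frac{2a'^2}{\nu^2}.$$

The decoder outputs $\hat\kappa(x,x')=\sum_{s,s'\text{ kept}}\hat\Delta_s(x)Z_{ss'}\hat\Delta'_{s'}(x')$. Its mean is $\Delta(x)^\top G\Delta'(x')$. Suppressing $x$ and $x'$, independence and (C.2)–(C.4) give

$$\begin{aligned}\mathbb E\hat\kappa^2&=\operatorname{tr}\Big(G\,\mathbb E[\hat\Delta\hat\Delta^\top]\,G\,\mathbb E[\hat\Delta'\hat\Delta'^\top]\Big)+\nu^2\|\Delta\|_2^2\|\Delta'\|_2^2\\&\le(\Delta^\top G\Delta')^2+16\|TG\Delta\|_2^2+16\|TG\Delta'\|_2^2+256\|TGT\|_{\rm Fr}^2+16\nu^2\\&\le400+16\nu^2.\end{aligned}$$

**5. Conclude.** By Lemma 1, this pair of levels contributes at most

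$$200\lambda+\frac{2K}{\lambda m}+8\lambda\nu^2+\frac{2a'^2}{\lambda\nu^2m}.$$

The choices $\lambda=\frac1{10}\sqrt{K/m}$ and $\lambda\nu^2=a'/(2\sqrt m)$ make this $(40\sqrt K+8a')/\sqrt m$. Sum over the $(J+2)^2$ pairs of levels and add the error from Step 1. ∎

### C.2 Proof of Theorem 1

Fix a member of $\mathcal F_{p,r}$, and let $w_s^0$ be the rows of its first layer. Every other member is within $2a_1$ and $2a_2$ of it in the respective norms. Put $b=\rho_1s_1B_x$, $\phi(x)=\sigma(A^{(1)}x)/b$ and $B=A^{(2)}/s_2$. The similarity is then $S^2\phi(x)^\top B^\top B\phi(x')$. Define

$$\mathcal U_s(\alpha)=\Big\{x\mapsto\frac{\sigma((w_s^0+w)^\top x)-\sigma(w_s^{0\top}x)}b:\ \|w\|_2\le s_1\min\{\alpha,2\}\Big\}.$$

These functions are bounded by $\alpha$. By (F3) and the Lipschitz property of $\sigma$, condition (C.1) holds with $\Lambda=\mathcal O(\log(2mW))$.

For a first layer with rows $w_s$, take $\alpha_s=\|w_s-w_s^0\|_2/s_1\le2$. Proposition 1 applies with $a=2a_1/s_1$, $a'=2a_2/s_2$ and $t/s_2$ in place of $t$. The hypothesis of Lemma 2 therefore holds with

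$$\Gamma=CS^2\Big[1+\frac{a_1t}{s_1s_2}+\frac{a_2}{s_2}\Big]\log^{5/2}(4nkW).$$

Lemma 2 and (F1) complete the proof. ∎

### C.3 Proof of Corollary 2

Backbone outputs have norm at most $B'$. Moving each of them by at most $\epsilon B'/(2S^2)$ within that ball changes every similarity by at most $\epsilon$. By (F5), a cover of $\mathcal B$ at this scale, on the $n(k+2)$ individual samples, has log-cardinality $\tilde{\mathcal O}(S^4\mathcal C^2/\epsilon^2)$.

For each element of this cover, apply (B.1) to the last two layers, with $B'$ in place of $B_x$. This gives a $2\epsilon$-cover of the full similarity class, of log-cardinality $\tilde{\mathcal O}((\Gamma^2+S^4\mathcal C^2)/\epsilon^2)$. Apply (F2) as in Lemma 2, and then (F1). ∎

## Appendix D Parameter Counting Bound

*Proof of Theorem 2.* Put $\phi(x)=\sigma(A^{(1)}x)/\sqrt W$ and $B=A^{(2)}/s_2$, with the zero network as $(\phi^0,B^0)$. The similarity is $R^2\phi(x)^\top B^\top B\phi(x')$. Let

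$$\mathcal U=\{x\mapsto\sigma(w^\top x)/\sqrt W:\|w\|_2\le s_1\},\qquad\alpha_*=\sqrt{d_0/W}.$$

Set $\mathcal U_s(\alpha)=\mathcal U$ for $\alpha\ge\alpha_*$, and $\mathcal U_s(\alpha)=\{0\}$ otherwise.

If $\epsilon\ge W^{-1/2}$, the zero function covers $\mathcal U$. If $\epsilon_J\le\epsilon<W^{-1/2}$, then $d_0\le\alpha_*^2/\epsilon^2$, and a volumetric net of the weight vectors gives

$$\log\mathcal N(\mathcal U,\epsilon,L_\infty(X))\le d_0\log\big(1+4\rho_1s_1B_x\sqrt m\big).$$

Thus (C.1) holds with a logarithmic $\Lambda$. Apply Proposition 1 with $(p,r)=(2,4)$, $\alpha_s=\alpha_*$, $a=\sqrt{d_0}$, $t=d^{1/4}$ and $a'=\sqrt d$. Lemma 2 and (F1) complete the proof. ∎

## Appendix E Lower Bounds

### E.1 A Code Decoded by Pairs

Fix integers $h\ge1$ and $m\ge2h+1$. Let $\mathcal T$ be the family of subsets of $[m]$ of size $2h+1$, and put

$$K=\binom m{2h+1},\qquad K_0=\sum_{i\le h}\binom mi,\qquad q=4^h.$$

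Write $1_U\in\mathbb F_2^m$ for the indicator of a set $U$. For $y\in\{\pm1\}^{\mathcal T}$ and $z\in\mathbb F_2^m$, define

$$c(z)=\prod_{T\in\mathcal T,\ T\subseteq\operatorname{supp}z}y_T,\qquad g_T(z)=\prod_{U\subseteq T,\ |U|\le h}c(z+1_U).$$

The second product has exactly $q$ factors.

**Lemma 3.** *For all $z$ and all $T\in\mathcal T$, we have $g_T(z)\,g_T(z+1_T)=y_T$.*

*Proof.* Complementation in $T$ exchanges the subsets of size at most $h$ with the remaining subsets. The left side is therefore $\prod_{U\subseteq T}c(z+1_U)$. The exponent of $y_{T'}$ in this product is the number of $U\subseteq T$ with $T'\subseteq\operatorname{supp}(z+1_U)$. It equals $1$ if $T'=T$. Otherwise it is even, because toggling a fixed element of $T\setminus T'$ pairs up these sets. ∎

Thus a neuron indexed by $z$ needs to store only $K_0$ signs in order to take part in decoding $K$ labels.

### E.2 Realizing the Code in a Network

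**Proposition 2.** *Suppose that $2^{m+2}K\le d\le W$, that $q^7\le W$, and that $W$ exceeds an absolute constant. Let $d_0=2W$. For suitable $B_x,s_1,s_2$, at most polynomial in $W$, the class $\mathcal F_{\rm sp}$ shatters $D$ pairs, where*

$$\frac{WK}{32K_0}\le D\le W^2.$$

*For the ReLU, $1\le S\le65q$. For $\sigma=\sin$, $1\le S\le36\sqrt q$ and $R\le4$.*

*Proof.* **1. One neuron correlates with a parity.** Let $(\lambda,\theta)=(1,1)$ for the ReLU and $(\lambda,\theta)=(\pi/2,0)$ for the sine. For uniform signs $\varepsilon_0,\dots,\varepsilon_q$, put

$$\psi=\sigma\Big(\lambda\Big(\theta+\sum_i\varepsilon_i\Big)\Big),\qquad\mu=\mathbb E\psi,\qquad\gamma=\mathbb E\Big[\psi\prod_i\varepsilon_i\Big].$$

For $\chi=\pm1$, we have

$$\mathbb E\Big[\psi\ \Big|\ \prod_i\varepsilon_i=\chi\Big]=\mu+\gamma\chi.\tag{E.1}$$

For the sine, $\psi=\prod_i\varepsilon_i$ because $4$ divides $q$, so $\gamma=1$.

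For the ReLU, condition on $\varepsilon_2,\dots,\varepsilon_q$ and let $u=1+\sum_{i\ge2}\varepsilon_i$, an even integer. Averaging $\varepsilon_0\varepsilon_1\psi$ over the first two signs gives

$$\tfrac14\big(\sigma(u+2)-2\sigma(u)+\sigma(u-2)\big)=\tfrac12\mathbf 1\{u=0\}.$$

The product of the other signs is constant on the event $\{u=0\}$. Hence $|\gamma|=\frac12\binom q{q/2}2^{-q}\ge(8q)^{-1/2}$. For both activations, $|\psi|\le2q$.

**2. Output layer.** Let $N$ be the power of two in $(W/4,W/2]$, and let $\Xi$ be a set of size $N/2^m>K$. Assign to the sets $T\in\mathcal T$ distinct nonconstant rows $\omega_T\in\{\pm1\}^\Xi$ of the Sylvester–Hadamard matrix.

The hidden layer has two blocks of $N$ neurons, each indexed by $(z,\xi)\in\mathbb F_2^m\times\Xi$. The outputs are indexed by $(z,T)\in\mathbb F_2^m\times\mathcal T$. Unused coordinates in any layer receive zero weights. Define

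$$(Pv)(z,T)=|\Xi|^{-1/2}\sum_\xi\omega_T(\xi)\,v(z,\xi),\qquad(\Pi v)(z,T)=v(z+1_T,T).$$

The matrix $P$ has orthonormal rows and annihilates constant vectors, and $\Pi$ is a permutation. Set

$$A^{(2)}=\sqrt{\frac2{\gamma^2N}}\ \big[\,P,\ \Pi P\,\big],\qquad s_2=\|A^{(2)}\|_\sigma=\frac2{|\gamma|\sqrt N}.$$

**3. Hidden layer and inputs.** Let $I=\lfloor N/K_0\rfloor\ge W/(8K_0)$. Given labels $y\in\{\pm1\}^{[I]\times\mathcal T}$, let $c_i$ and $g_{i,T}$ be the functions of Section E.1 built from $(y_{i,T})_T$.

For each block independently, draw a matrix $\zeta$ of independent uniform signs, which we call the mask. Its rows are indexed by $(z,\xi)$, and its columns by $(i,U)$ with $i\in[I]$ and $|U|\le h$. The weight matrix of the block is $\lambda[\,V,\ \sqrt N\,\mathrm{Id}_N\,]$, where

$$V_{(z,\xi),(i,U)}=\zeta_{(z,\xi),(i,U)}\,c_i(z+1_U).$$

The matrix $A^{(1)}$ is block diagonal and has at most $4N\le2W$ columns.

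For an index $j=(i,T)$, the input to a block is a pair $(e,e')$. Here $e$ is the indicator of the $q$ columns $(i,U)$ with $U\subseteq T$, and

$$e'(z,\xi)=N^{-1/2}\Big(\theta+\omega_T(\xi)\prod_{U\subseteq T,\ |U|\le h}\zeta_{(z,\xi),(i,U)}\Big).$$

Let $x_j$ feed the first block its input and the second block zero, and let $x_j'$ do the reverse. These points have norm at most $\sqrt{q+4}\le B_x:=\sqrt{2q}$. They depend on the masks but not on $y$.

**4. Each labeling is realized with probability at least $1/2$.** Fix $y$ and $j=(i,T)$. Let $X$ be the activations of the first block at $x_j$, and $X'$ those of the second block at $x_j'$. All $2N$ entries are independent.

The preactivation of neuron $(z,\xi)$ is $\lambda$ times the sum of $\theta$ and $q+1$ signs. These signs are uniform subject to having product $g_{i,T}(z)\omega_T(\xi)$. By (E.1),

$$\mathbb EX(z,\xi)=\mathbb EX'(z,\xi)=\mu+\gamma\,g_{i,T}(z)\,\omega_T(\xi).$$

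Hence $(P\,\mathbb EX)(z,T')=\gamma|\Xi|^{1/2}g_{i,T}(z)\mathbf 1\{T'=T\}$. Put $O=P^\top\Pi P$ and $Y=X^\top OX'$. By Lemma 3,

$$\mathbb EY=\gamma^2|\Xi|\sum_zg_{i,T}(z)\,g_{i,T}(z+1_T)=\gamma^2Ny_j.$$

Write

$$Y-\mathbb EY=(X-\mathbb EX)^\top OX'+(\mathbb EX)^\top O(X'-\mathbb EX').$$

The vectors $OX'$ and $O^\top\mathbb EX$ have norm at most $2q\sqrt N$. Apply Hoeffding's inequality to each term, conditioning on $X'$ for the first. Since $\gamma^2N/4\ge N/(32q)$, each term exceeds $\gamma^2N/4$ in absolute value with probability at most $2\exp(-N/(2^{15}q^6))$. If neither does, then

$$y_j\,f(x_j)^\top f(x_j')=\frac{2y_jY}{\gamma^2N}\ge1.$$

There are $IK\le N^2$ indices, and $q^6\le W^{6/7}$. For large $W$, these inequalities therefore hold simultaneously with probability at least $3/4$.

Each matrix $V$ has independent uniform signs, $N$ rows and at most $N$ columns. Hoeffding's inequality on two $1/4$-nets of size at most $9^N$ gives $\mathbb P(\|V\|_\sigma>8\sqrt N)\le81^Ne^{-8N}\le1/8$. With probability at least $1/2$, the network thus realizes $y$ and satisfies $\|A^{(1)}\|_\sigma\le s_1:=\lambda\sqrt{65N}$.

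**5. Fix the masks.** By averaging, some choice of masks works for at least half of the $2^{IK}$ labelings. This choice fixes the inputs. By the Sauer–Shelah lemma, these labelings shatter a set of

$$\lfloor IK/2\rfloor\ge IK/4\ge WK/(32K_0)$$

indices. Finally, $S=2\lambda\sqrt{130q}/|\gamma|$, which gives the stated bounds on $S$. For the sine, $R=2\sqrt{W/N}\le4$. ∎

### E.3 Proof of Theorem 3

Let $H$ be the binary entropy in bits, and fix $\epsilon\in(0,1/5]$. Put $h=\lfloor\epsilon m/2\rfloor$, and take the largest $m$ with $2^{m+2}K\le d$. As $d\to\infty$,

$$d=2^{(1+H(\epsilon)+o(1))m},\qquad\frac K{K_0}=2^{(H(\epsilon)-H(\epsilon/2)+o(1))m},\qquad q=2^{(\epsilon+o(1))m}.$$

Since $7\epsilon<1+H(\epsilon)$, we have $q^7\le d\le W$ for large $d$. For any fixed $b\ge0$, Proposition 2 gives

$$D\ge q^b\,W\,d^{\,E(b,\epsilon)-o(1)},\qquad E(b,\epsilon)=\frac{H(\epsilon)-H(\epsilon/2)-b\epsilon}{1+H(\epsilon)}.$$

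The five parts follow.

1. For the ReLU, $S^4=\mathcal O(q^4)$ and $E(4,2^{-9})=0.00137\ldots>1/750$.
2. For the sine, $S^4=\mathcal O(q^2)$ and $E(2,2^{-5})=0.0183\ldots>1/55$.
3. We have $d_0=2W$ and $E(0,1/5)=0.146\ldots>1/7$.
4. As $\epsilon\to0$, $(H(\epsilon)-H(\epsilon/2))/\epsilon\to\infty$. Hence $E(C,\epsilon)>0$ for small $\epsilon$, and $S^C=\mathcal O_C(q^C)$.
5. Keep $h$ fixed instead, and again take the largest admissible $m$. Then $m=\Theta(\log d)$ and $K/K_0=\Theta_h(m^{h+1})$. ∎

### E.4 Proof of Theorem 4

**(a)** Let class $0$ have prior $1/2$ and be concentrated at the origin. For $j\in[D]$, let class $j$ have prior $1/(2D)$ and produce $x_j$ or $x_j'$ by a fair coin.

Say that a tuple has *type $j$* if its class is $j$, the coins select $x_j$ as anchor and $x_j'$ as positive, and its negative comes from class $0$. Each of these types has probability

$$\pi=\frac1{2D}\cdot\frac14\cdot\frac{1/2}{1-1/(2D)}\in\Big[\frac1{16D},\frac1{8D}\Big].$$

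All other tuples have type $0$, whose probability we denote by $\pi_0$. Let $n_j$ be the number of sampled tuples of type $j$.

By shattering, we can choose $f$, as a function of the types alone, with loss $1$ on type $j\ge1$ if $n_j<n\pi$ and loss $0$ otherwise. Given the types, the tuples of type $0$ follow their population conditional law. On that law, $f$ has some mean loss $\mu_f\in[0,1]$. Therefore

$$\mathbb E\big[\mathrm L_{\rm un}(f)-\widehat{\mathrm L}_{\rm un}(f)\,\big|\,\text{types}\big]=\sum_{j=1}^D\Big(\pi-\frac{n_j}n\Big)_++\Big(\pi_0-\frac{n_0}n\Big)\mu_f.$$

The last term has expectation at least $-\mathbb E|\pi_0-n_0/n|\ge-1/(2\sqrt n)$.

For the other terms, let $Z=n\pi-n_j$ and $v=\mathbb EZ^2\ge n/(32D)$. Since $\mathbb EZ=0$ and $\mathbb EZ^4\le v+3v^2$, Hölder's inequality gives

$$\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge\frac{v^{3/2}}{2\sqrt{v+3v^2}}\ge\tfrac14\min\{v,\sqrt v\}.$$

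Hence

$$\mathbb E\operatorname{Gap}(\mathcal F)\ge\tfrac1{128}\min\big\{1,\sqrt{D/n}\big\}-\frac1{2\sqrt n}.$$

When $\min\{n,D\}\ge2^{14}$, the second term is at most half of the first.

**(b)** Draw $y$ uniformly from $\{\pm1\}^D$. Let the data distribution pick $j$ uniformly, and output $(x_j,x_j',0)$ if $y_j=1$ and $(x_j,0,x_j')$ otherwise. By shattering, some member of $\mathcal F$ has risk $0$.

A fresh index is absent from the sample with probability at least $1/2$. Its label is then independent of the algorithm's output. Since $\ell(v)+\ell(-v)\ge1$ for all $v$, the conditional expected loss is at least $1/2$. The expected risk, averaged over $y$, is thus at least $1/4$, and so it is at least $1/4$ for some fixed $y$. ∎
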